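# CURVATURE OF CONVEX BODIES AND THE SECOND-ORDER KOLMOGOROFF CONDITION IN INFINITE-DIMENSIONAL BANACH SPACES WITHOUT $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the regularity condition in the second-order Kolmogoroff criterion of Furukawa and Yoshinaga can be removed by passing to an equivalent norm. Let $Y$ be a Banach space with an infinite-dimensional closed subspace that contains no copy of $c_0$. We prove that every bounded convex body in $Y$ has two tangent lines, possibly equal, with the following property: for every small $\lambda>0$, the point with parameter $\lambda$ on at least one of them lies at distance at least $c\lambda^2$ from the body. The exponent 2 is best possible. This sharpens Fonf's theorem that such a space is not polyhedral. It follows that the criterion, stated for arbitrary constraint sets and without a regularity condition, fails for every equivalent norm on $Y$. The same conclusions hold for a $c_0$-saturated Orlicz space of Leung. For a compact metric space $T$, the space $C(T)$ can be renormed so that no regularity condition is needed if and only if $T$ is countable.

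## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $Q\subset X$, $b\in Y$, and let $\phi$ map a neighborhood of $Q$ into $Y$. Consider the approximation problem

$$\text{minimize } \|\phi(x)-b\| \quad\text{subject to } x\in Q. \tag{1.1}$$

For $Y=C(T)$, Furukawa and Yoshinaga [8, Theorem 7.2] obtained a second-order version of the local Kolmogoroff condition. Their theorem assumes a regularity condition (D), under which the relevant second-order variational sets of the unit ball are cones, as they are for a polyhedron. When $T$ is finite, (D) is not needed [8, Corollary 7.2].

For infinitely many constraints Kawasaki [9] discovered an additional curvature term, the envelope-like effect. Its general theory is given in [3]. These works take the constraint set as given. But the term is very sensitive to the norm: when $T$ is countable, weights arbitrarily close to 1 remove it altogether (Section 5). In this paper we prove a lower bound which shows how far such an improvement of [8] can go.

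The closest earlier results concern polyhedrality. Lindenstrauss and Phelps [11] proved that a bounded convex body in an infinite-dimensional reflexive space has uncountably many extreme points; see [7] for exposed points. Fonf [6] proved that an infinite-dimensional Banach space contains $c_0$ if all finite-dimensional sections of its unit ball are polytopes. These theorems do not produce curvature, because a section may have infinitely many vertices and still be flat to second order everywhere (Remark 4.1). The theory of second-order smoothness ([5], [4], and recently [12]) deals with estimates from above.

We show that in an infinite-dimensional space without $c_0$ every bounded convex body has curvature, and that two tangent lines suffice to exhibit it at all small scales. No smoothness is assumed. The difficulty, already present in Hilbert space, is that the points produced by variational principles may be corners, where the first-order term absorbs the growth.

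Section 2 introduces rigid compact sets. Their construction by signed sums is adapted from [5] and from the compact variational principle of Deville and Fabian (see [4, Chapter V]). Section 3 studies a minimal closed set meeting all rigid sets. The lower bound is proved in Section 4 and applied to (1.1) in Section 5.

## 2. Step Systems and Rigid Sets

We first isolate the property of the space on which the proof depends. Open and closed balls are denoted by $U(y,r)$ and $\bar U(y,r)$. "Contains" always refers to isomorphic copies.

DEFINITION 2.1. A *step system* in $Y$ is a nonempty family $\mathcal A$ of symmetric subsets of $Y$, each containing $0$, with the following properties.

(A1) If $A_1,A_2\in\mathcal A$ and $h\in A_1$, then some $A\in\mathcal A$ satisfies $A\subset A_2$ and $h+A\subset A_1$.

(A2) For $\ell\in Y^*$ and $\varepsilon>0$ there is $A\in\mathcal A$ on which $|\ell(h)|\le\varepsilon\|h\|$.

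(A3) There are arbitrarily small $\rho>0$ such that every $A\in\mathcal A$ contains a vector of norm $\rho$.

(A4) If all finite sums $\sum\theta_kh_k$ with $\theta_k\in\{0,\pm1\}$ lie in $A\cap\bar U(0,1)$ for one $A\in\mathcal A$, then $\sum h_k$ converges unconditionally.

By (A1) with $h=0$, any finitely many members of $\mathcal A$ contain a common member.

PROPOSITION 2.1. *Each of the following spaces has a step system.*

(i) *An infinite-dimensional Banach space not containing $c_0$.*

(ii) *An Orlicz sequence space $h_M$ not containing $\ell_1$, where $M$ is nondegenerate and, for some sequence $t_n\downarrow0$,*

$$\sup_n M(Kt_n)/M(t_n)<\infty\quad\text{for every }K>0. \tag{2.1}$$

PROOF. (i) Take the closed subspaces of finite codimension. Properties (A1)–(A3) are clear, and (A4) is the Bessaga–Pełczyński theorem [2].

(ii) Recall that $h_M$ consists of the sequences $x$ with $\sum_jM(K|x_j|)<\infty$ for all $K$, and that $\|x\|\le1$ means $\sum_jM(|x_j|)\le1$. The unit vectors $e_j$ form an unconditional basis. It is shrinking by James's theorem (see [1]).

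We may assume $t_{n+1}<t_n/2$. Let $A_N$ be the set of finitely supported sequences which vanish for $j\le N$ and have all entries in $\Lambda=\{0,\pm t_1,\pm t_2,\dots\}$. Then (A1) is clear, (A2) holds because the basis is shrinking, and the vectors $t_ne_j$ give (A3).

If $\alpha,\beta\in\Lambda$ are nonzero, then $|\alpha|+|\beta|\notin\Lambda$. Hence the vectors $h_k$ in (A4) have disjoint supports. Their coordinatewise sum $x$ has entries in $\Lambda$ and satisfies $\sum_jM(|x_j|)\le1$. By (2.1) we get $x\in h_M$, and (A4) follows. $\square$

A space is *$c_0$-saturated* if each of its infinite-dimensional closed subspaces contains $c_0$. Condition (2.1) is due to Leung [10]. He proved that it prevents $h_M$ from being isomorphically polyhedral, and he constructed a $c_0$-saturated $h_M$ satisfying it. That space is covered by (ii).

In the rest of this section and in Section 3, $Y$ is separable and has a step system $\mathcal A$. A *convex body* is a closed convex set with nonempty interior. Let $f$ be the gauge of a bounded convex body having $0$ as an interior point, scaled so that $f$ is 1-Lipschitz. Let $\Omega$ be the open set of points near which $f$ is affine.

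DEFINITION 2.2. Functions $F_1,\dots,F_m:Y\to R$ *confine to radius $r$, with margin $\eta>0$*, if there is $A\in\mathcal A$ such that

$$h\in A,\quad F_i(\pm h)\le F_i(0)+\eta\ \text{ for all } i \text{ and both signs}\quad\Longrightarrow\quad\|h\|<r. \tag{2.2}$$

A compact set $Z\subset Y$ is *rigid* if, for every $r>0$, finitely many of the translates $f(z+\cdot)$, $z\in Z$, confine to radius $r$ with some margin.

PROPOSITION 2.2. *The set $\{0\}$ is rigid, and no rigid set is contained in $\Omega$.*

PROOF. The first assertion holds because the body is bounded.

Let $Z\subset\Omega$ be compact. Choose $\rho\le1$ as in (A3) with $\bar U(z,\rho)\subset\Omega$ for all $z\in Z$. Then $f$ is affine on each of these balls. Given finitely many $z\in Z$, a number $\eta>0$ and $A\in\mathcal A$, properties (A1)–(A3) provide $h\in A$ with $\|h\|=\rho$ and $f(z\pm h)\le f(z)+\eta$ for these $z$. So the translates do not confine to radius $\rho$. $\square$

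DEFINITION 2.3. A *test function* is a function of the form

$$F(h)=\min_{0\le s\le1}\{f(a+su+h)-p(s)\}, \tag{2.3}$$

where $a,u\in Y$ and $p$ is a real polynomial. If $s$ attains the minimum, then $a+su+h$ is called a *contact point* of $F$ at $h$.

Taking $u=0$ and $p=0$ shows that a translate $f(a+\cdot)$ is a test function. Its only contact point at $h$ is $a+h$.

PROPOSITION 2.3. *Let test functions $F_1,\dots,F_m$ confine to radius $r\le1$. Let $P\subset Y$ be finite and $\varepsilon>0$. Then there is a compact set $C\subset\bar U(0,r)$ such that*

(i) *$F_i(x)\le F_i(0)+\varepsilon$ and $f(y+x)\ge f(y)-\varepsilon$ for all $x\in C$, all $i$ and all $y\in P$;*

(ii) *the set $Z$ of all contact points of $F_1,\dots,F_m$ at points of $C$ is rigid.*

PROOF. Choose a subgradient $g_y$ of $f$ at each $y\in P$. After decreasing $\eta$ and $A$ in (2.2), we may assume that $\eta\le\varepsilon$ and that $|g_y(h)|\le\varepsilon\|h\|$ on $A$.

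Put $C_0=\{0\}$. Suppose that a finite symmetric set $C_{k-1}\subset A$ containing $0$ has been defined. By (A1) choose $A_k\in\mathcal A$ with $C_{k-1}+A_k\subset A$, and put

$$H_k=\{h\in A_k\mid F_i(x\pm h)\le F_i(x)+2^{-k}\eta\ \text{ for all } i,\ x\in C_{k-1}\}.$$

This set contains $0$ and is bounded by (2.2). Choose $h_k\in H_k$ such that $\|h\|\le2\|h_k\|$ for all $h\in H_k$, and let $C_k=C_{k-1}+\{0,\pm h_k\}$.

By induction, $F_i\le F_i(0)+(1-2^{-k})\eta$ on the symmetric set $C_k\subset A$. Hence $C_k\subset U(0,r)$. By (A4) the series $\sum h_k$ converges unconditionally. Therefore $h_k\to0$ and $C=\operatorname{cl}\bigcup_kC_k$ is compact. Assertion (i) follows by continuity and the subgradient inequality.

The set $Z$ is compact, since for each $i$ the minimizing pairs $(s,x)$ form a closed subset of $[0,1]\times C$. Given $r'>0$, take $k$ with $2\|h_k\|<r'$. For each $i$ and each $x\in C_{k-1}$ choose a contact point $z$ of $F_i$ at $x$. Then

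$$F_i(x+h)-F_i(x)\le f(z+h)-f(z)\quad\text{for all }h\in Y.$$

If $h\in A_k$ and $f(z\pm h)\le f(z)+2^{-k}\eta$ for these finitely many $z$, it follows that $h\in H_k$. Thus $\|h\|<r'$, which proves (ii). $\square$

## 3. Smooth Points and Corners

In this section we prove a dichotomy for $f$. For $y,v\in Y$ and $\lambda>0$ put

$$j(y;v)=f'(y;v)+f'(y;-v),\qquad e(y,v;\lambda)=f(y+\lambda v)-f(y)-\lambda f'(y;v),$$

where $f'$ is the one-sided directional derivative. By convexity, $f'$ is upper semicontinuous in $(y,v)$, the function $j(y;\cdot)$ is a continuous seminorm, and $e(y,v;\lambda)/\lambda$ is nonnegative and nondecreasing in $\lambda$. We call $y$ *smooth* if $j(y;\cdot)\equiv0$, and a *corner* otherwise.

By Proposition 2.2, the closed set $Y\setminus\Omega$ meets every rigid set. Since rigid sets are compact, this property passes to intersections of chains of closed sets. Zorn's lemma gives a minimal closed set $S\subset Y\setminus\Omega$ meeting every rigid set. It is nonempty because $\{0\}$ is rigid.

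If an open set $U$ meets $S$, then by minimality some rigid set $Z$ misses $S\setminus U$. The compact set $Z\setminus U$ then has positive distance from $S$. We shall use this in the following form.

(M) *Let $U$ be an open set meeting $S$. For every sufficiently small $r>0$ there is a finite set $Z_0$ whose translates confine to radius $r$ and such that $\bar U(z,r)\cap S=\emptyset$ for all $z\in Z_0\setminus U$.*

In each of the next two proofs we replace the points of $Z_0\cap U$ in such a way that Proposition 2.3 yields a rigid set missing $S$.

PROPOSITION 3.1. *The smooth points belonging to $S$ form a dense $G_\delta$ subset of $S$.*

PROOF. By separability and Baire's theorem, it suffices to show that the open set $\{y\mid j(y;v)<\varepsilon\}$ is dense in $S$ for each unit vector $v$ and each $\varepsilon>0$. Suppose on the contrary that an open set $W$ meets $S$ and that

$$\kappa=\inf_{y\in S\cap W}j(y;v)>0.$$

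Choose $y_0\in S\cap W$ and $\gamma$ with $j(y_0;v)/2<\gamma<\kappa$. Put $\mu=\frac12[f'(y_0;v)-f'(y_0;-v)]$, so that $f'(y_0;\pm v)\mp\mu=j(y_0;v)/2$. There is $D>0$ such that $U(y_0,3D)\subset W$ and

$$f'(y;\pm v)\mp\mu<\gamma\quad\text{for }y\in U(y_0,3D). \tag{3.1}$$

Since $j(y_0;v)>0$, there is an open neighborhood $U\subset U(y_0,D)$ of $y_0$ such that

$$f(z\pm Dv)\mp\mu D>f(z)\quad\text{for }z\in U. \tag{3.2}$$

Take $r<\min\{1,D\}$ and $Z_0$ as in (M). Let $\eta$ be the margin, and put $\delta=\min\{D,\eta/4\}$.

For $z\in Z_0\cap U$ consider the convex function $\psi(s)=f(z+sv)-\mu s$. By (3.2), the difference $\psi(s+\delta)-\psi(s)$ is negative at $s=-D$ and positive at $s=D-\delta$. It therefore vanishes at some $s_z\in[-D,D-\delta]$.

Form a finite set $P$ from $Z_0$ as follows. Keep the points of $Z_0\setminus U$. For each $z\in Z_0\cap U$ take the points $z+s_zv$ and $z+(s_z+\delta)v$, and keep $z$ itself unless $s_z<0<s_z+\delta$. Every point of $Z_0$ is within $\delta$ of $P$. Since $f$ is 1-Lipschitz, the translates by points of $P$ confine to radius $r$ with margin $\eta/2$.

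Apply Proposition 2.3 with $\varepsilon=(\kappa-\gamma)\delta/2$. We obtain a rigid set $P+C$ with

$$|f(y+x)-f(y)|\le\varepsilon\quad\text{for }y\in P,\ x\in C.$$

Let $x\in C$. If $z\in Z_0\setminus U$, then $z+x\notin S$ by (M).

If $z\in Z_0\cap U$, then the chord of $s\mapsto f(z+x+sv)-\mu s$ over $[s_z,s_z+\delta]$ has slope at most $\kappa-\gamma$ in absolute value. At a point $s\in[s_z+\delta,D]$ the left derivative is therefore at least $\gamma-\kappa$, while the right derivative is less than $\gamma$ by (3.1). Hence $j(z+x+sv;v)<\kappa$. The same argument applies to $s\in[-D,s_z]$. All these points $z+x+sv$ lie in $W$, so none belongs to $S$.

Thus the rigid set $P+C$ misses $S$, a contradiction. $\square$

PROPOSITION 3.2. *Suppose that there are no $y,v\in Y$ and $c>0$ such that*

$$j(y;v)=0,\qquad e(y,\pm v;\lambda)\ge c\lambda^2\quad\text{for all small }\lambda>0. \tag{3.3}$$

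*Then the corners belonging to $S$ are dense in $S$.*

PROOF. Suppose that $y_0\in S$ and that $S\cap U(y_0,4D)$ contains no corner. Put $U=U(y_0,D)$. Take $r<\min\{1,D/4\}$ and $Z_0$ as in (M), with margin $\eta$.

*Step 1.* Let $z\in Z_0\cap U$ and let $g$ be a subgradient of $f$ at $z$. Put

$$\Phi=\{w\mid f(w)=f(z)+g(w-z)\},$$

$$N=\{w\in\Phi\cap U(z,D)\mid w\notin\Omega\ \text{ or }\ \bar U(w,r)\subset\Omega\}.$$

The set $\Phi$ is closed and convex, and every point of $\Phi\cap\Omega$ is interior to $\Phi$.

We claim that $z$ lies in the closed convex hull of $N$. Otherwise there is $\ell\in Y^*$ of norm one such that the convex set

$$H=\{w\in U(z,D)\mid \ell(w)\ge\ell(z)\}$$

misses $N$. Then $\Phi\cap H\subset\Omega$, so $\Phi\cap H$ is both open and closed in $H$. It contains $z$, whence $H\subset\Phi\cap\Omega$. Choose a unit vector $u$ with $\ell(u)>1/2$, and put $w=z+Du/2$. Then $\bar U(w,r)\subset H$. This gives $w\in N\cap H$, which is impossible. The claim follows.

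Choose a finite convex combination $\sum\theta_iw_i$ of points of $N$ within $\eta/8$ of $z$. Since $f$ is convex, and affine on $\Phi$, we have

$$f(z+h)-f(z)\le\sum_i\theta_i[f(w_i+h)-f(w_i)]+\eta/4\quad\text{for all }h. \tag{3.4}$$

*Step 2.* We attach a test function to each point $w=w_i$ obtained in Step 1. If $\bar U(w,r)\subset\Omega$, we take $f(w+\cdot)$.

Otherwise $w\notin\Omega$. Then the ball about $w$ of radius $\min\{D,\eta/8\}$ contains a segment $[a,a+u]$ with $f(a+u/2)<\frac12[f(a)+f(a+u)]$. Choose a quadratic polynomial $p$ with

$$p''>0,\qquad p(0)=f(a),\qquad p(1)=f(a+u),\qquad p(1/2)>f(a+u/2),$$

and define $F$ by (2.3). Then $F(0)<0$, and

$$f(w+h)-f(w)\le F(h)-F(0)+\eta/4\quad\text{for all }h. \tag{3.5}$$

By (3.4) and (3.5), these test functions together with the translates by points of $Z_0\setminus U$ confine to radius $r$ with margin $\eta/2$.

*Step 3.* Apply Proposition 2.3 to this family. Let $P$ be the set of endpoints of the chosen segments, and let $\varepsilon>0$ satisfy $2\varepsilon<|F(0)|$ for every function $F$ attached to a segment. For such an $F$ and $x\in C$ we have $F(x)<-\varepsilon$, whereas

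$$f(a+su+x)-p(s)\ge-\varepsilon\quad\text{for }s=0,1.$$

Every contact point $y=a+su+x$ therefore has $0<s<1$. If $j(y;u)=0$, minimality gives $f'(y;u)=p'(s)$, and (3.3) holds with $v=u$ and $c=p''/2$. This is excluded, so $y$ is a corner. Since $\|y-y_0\|<4D$, we get $y\notin S$.

The contact points of the translates either lie in $\Omega$ or miss $S$ by (M). So we have again a rigid set missing $S$, a contradiction. $\square$

THEOREM 3.1. *Let $Y$ be separable with a step system, and let $f$ be as above. Then at least one of the following holds.*

(a) *There are $y,v\in Y$ and $c>0$ satisfying (3.3).*

(b) *For every positive function $\omega$ with $\omega(\lambda)=o(\lambda)$ as $\lambda\downarrow0$, there are smooth points $y,z$ and directions $v,w$ such that*

$$\max\{e(y,v;\lambda),\,e(z,w;\lambda)\}\ge\omega(\lambda)\quad\text{for all small }\lambda>0.$$

PROOF. Suppose that (a) fails. Then smooth points and corners are both dense in $S$. Call a pair $(z,v)\in S\times Y$ *steep* if

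$$\liminf_{y\to z,\ y\in S}f'(y;v)<f'(z;v).$$

If $j(z;v)>0$, then one of $(z,v)$ and $(z,-v)$ is steep, as we see by approaching $z$ through smooth points of $S$. The pairs with $j(z;v)>0$ are dense in $S\times Y$. Hence the set of steep pairs is not nowhere dense. Let $O$ be a nonempty open subset of $S\times Y$ in which it is dense.

We first prove the following assertion.

(∗) *For each nonempty open $N\subset O$ there is $\kappa>0$ with this property: for every $t>0$ there is a nonempty open subset of $N$ on which $e(\cdot,\cdot\,;\lambda)\ge\kappa\lambda$ for all $\lambda\ge t$.*

Take a steep pair $(z,v)\in N$, and take $\kappa>0$ such that the lower limit above is less than $f'(z;v)-2\kappa$. Given $t$, choose $y$ with

$$(y,v)\in N,\qquad \|y-z\|<\kappa t/2,\qquad f'(y;v)<f'(z;v)-2\kappa.$$

Then $f(y+tv)-f(y)\ge tf'(z;v)-\kappa t$, so $e(y,v;t)>\kappa t$. This inequality persists near $(y,v)$ by lower semicontinuity. The monotonicity of $e/\lambda$ gives (∗).

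Write the smooth points of $S$ as $\bigcap G_k$, where the $G_k$ are decreasing dense open subsets of $S$. We construct nonempty open sets $N_k\subset O$, beginning with $N_1=N_2=O$. When $N_k$ is known, take $\kappa_k$ from (∗). Choose $t_k\in(0,1/k)$, smaller than its predecessors, such that $\omega(\lambda)\le\kappa_k\lambda$ for $0<\lambda\le t_k$.

When $N_k$ and $t_{k+1}$ are known, use (∗) to choose $N_{k+2}$ of diameter less than $1/k$, with closure in $N_k\cap(G_k\times Y)$, such that

$$e(\cdot,\cdot\,;\lambda)\ge\kappa_k\lambda\quad\text{on }N_{k+2}\text{ for all }\lambda\ge t_{k+1}.$$

The sets with odd indices shrink to a pair $(y,v)$, and those with even indices to a pair $(z,w)$. Both $y$ and $z$ are smooth. If $t_{k+1}\le\lambda\le t_k$, then one of the two pairs lies in $N_{k+2}$ and satisfies $e\ge\kappa_k\lambda\ge\omega(\lambda)$. This proves (b). $\square$

## 4. A Lower Bound for Convex Bodies

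We now express Theorem 3.1 in terms of variational sets. Let $d_B$ be the distance function of a set $B$, and let $y_0\in\operatorname{bd}B$. By [8, (4.8) and (4.12)],

$$y_1\in V(B;y_0)\iff d_B(y_0+\lambda y_1)=o(\lambda),$$

$$h\in V(B;y_0,y_1)\iff d_B(y_0+\lambda y_1+\lambda^2h)=o(\lambda^2)$$

as $\lambda\downarrow0$. The sets $T(B;y_0)$ and $T(B;y_0,y_1)$ are obtained by requiring the same relations only along some sequence $\lambda_k\downarrow0$.

We impose the following condition on a Banach space $Y$, which need no longer be separable.

(H) *Some separable closed subspace of $Y$ has a step system.*

By Proposition 2.1, (H) holds whenever $Y$ has an infinite-dimensional closed subspace not containing $c_0$. Examples are all infinite-dimensional reflexive spaces, all infinite-dimensional $L_p$ spaces ($1\le p\le\infty$), and $C[0,1]$. Condition (H) also holds for Leung's $c_0$-saturated space.

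THEOREM 4.1. *Let $Y$ satisfy* (H), *and let $B\subset Y$ be a bounded convex body. Then there are $y_0,z_0\in\operatorname{bd}B$, directions $y_1,z_1$ with $\pm y_1\in V(B;y_0)$ and $\pm z_1\in V(B;z_0)$, and $c>0$, such that*

$$\max\{d_B(y_0+\lambda y_1),\ d_B(z_0+\lambda z_1)\}\ge c\lambda^2\quad\text{for all small }\lambda>0. \tag{4.1}$$

*In particular $0\notin T(B\times B;(y_0,z_0),(y_1,z_1))$, and at least one of $V(B;y_0,y_1)$ and $V(B;z_0,z_1)$ does not contain $0$.*

PROOF. After a translation and a dilation we may assume $\bar U(0,1)\subset B$. The gauge $f$ of $B$ is then 1-Lipschitz, and

$$f(y)-1\le d_B(y)\le\|y\|\,(f(y)-1)\quad\text{whenever }f(y)\ge1. \tag{4.2}$$

Apply Theorem 3.1 to the restriction of $f$ to the subspace in (H). In case (a) use the same pair twice, and in case (b) take $\omega(\lambda)=\lambda^2$. In either case we obtain pairs $(y,v)$ and $(z,w)$ with $j(y;v)=j(z;w)=0$ and

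$$\max\{e(y,v;\lambda),e(z,w;\lambda)\}\ge c_1\lambda^2\quad\text{for all small }\lambda>0, \tag{4.3}$$

where $c_1>0$. Neither $y$ nor $z$ is $0$, because $0$ is a corner and $e(0,\cdot\,;\cdot)\equiv0$. Dividing the two pairs by $f(y)$ and $f(z)$ respectively changes only $c_1$. So we may assume $f(y)=f(z)=1$.

Put $y_0=y$, $\alpha=f'(y;v)$ and $y_1=v-\alpha y$. By homogeneity, $f'(y_0;\pm y_1)=0$. Hence $\pm y_1\in V(B;y_0)$ by (4.2). For small $\lambda>0$, homogeneity and the monotonicity of $e$ also give

$$f(y_0+\lambda y_1)-1=(1-\alpha\lambda)\,e\Big(y,v;\frac{\lambda}{1-\alpha\lambda}\Big)\ge\frac12\,e\Big(y,v;\frac\lambda2\Big).$$

Define $z_0,z_1$ from $(z,w)$ in the same way. Then (4.2) and (4.3) yield (4.1) with $c=c_1/8$. The last assertions follow from the descriptions of the variational sets above. $\square$

REMARK 4.1. The exponent 2 cannot be lowered, as the unit ball of a Hilbert space shows. Boundedness is needed, as a half-space shows. The unit ball of $c_0$ shows that (H) cannot be omitted.

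The conclusion is stronger than the existence of a nonpolygonal section. Let $\psi$ be the function on $[-1,1]$ which agrees with $t^4$ at $0$ and at $\pm2^{-k}$, $k\ge0$, and is affine between consecutive such points. The plane body

$$\{(t,s)\mid |t|\le1,\ |s|\le2-\psi(t)\}$$

has infinitely many vertices. Nevertheless its distance function is $O(\lambda^4)$ along every tangent ray.

REMARK 4.2. For a single tangent line, Theorem 4.1 gives the bound $c\lambda^2$ only along a sequence $\lambda_k\downarrow0$. We do not know whether one line can always be chosen to work for all small $\lambda$.

## 5. Nonlinear Tchebycheff Approximation

We return to (1.1), with $\phi$ continuous and twice Neustadt differentiable. The derivatives of [8] satisfy

$$\phi(x_0+\lambda x_1+\lambda^2h)=\phi(x_0)+\lambda\phi^{(1)}(x_0;x_1)+\lambda^2\phi^{(2)}(x_0,x_1;x_2)+o(\lambda^2) \tag{5.1}$$

as $\lambda\downarrow0$ and $h\to x_2$. For $y_0\ne0$ put $E(y_0)=\{\ell\in Y^*\mid\|\ell\|=1,\ \ell(y_0)=\|y_0\|\}$.

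DEFINITION 5.1. The norm of $Y$ has *property* (K) if the following holds for every problem (1.1). Let $x_0$ be a local minimum solution with $y_0=\phi(x_0)-b\ne0$. Let $x_1\in T(Q;x_0)$, and suppose that $y_1=\phi^{(1)}(x_0;x_1)$ satisfies

$$\max_{\ell\in E(y_0)}\ell(y_1)=0. \tag{5.2}$$

Then

$$\max\{\ell(\phi^{(2)}(x_0,x_1;x_2))\mid \ell\in E(y_0),\ \ell(y_1)=0\}\ge0\quad\text{for all }x_2\in T(Q;x_0,x_1). \tag{5.3}$$

For the maximum norm of $C(T)$, conditions (5.2) and (5.3) are (7.21) and (7.23) of [8]. Thus (K) says that Theorem 7.2 of [8] is valid without (D).

Let $Y^n$ carry the maximum norm. Approximation in $Y^n$ is Tchebycheff approximation of $Y$-valued functions on $n$ points.

THEOREM 5.1. *Let $Y$ satisfy* (H). *Then no equivalent norm on $Y$ has property* (K). *More precisely, for every such norm there is a problem with $X=R$ and a quadratic polynomial $\phi$, having a strict local minimum solution at which (5.2) holds and (5.3) fails, in each of the following settings:*

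(i) *in $Y$, with $Q$ a convergent sequence together with its limit;*

(ii) *in $Y^2$, with $Q=[0,\infty)$;*

(iii) *in $Y^4$, with $Q=R$.*

PROOF. Apply Theorem 4.1 to the unit ball of the given norm. After changing $c$, we may measure the distances in (4.1) in that norm. Take $b=0$, $x_0=0$, $x_1=1$, $x_2=0$ and

$$\phi(x)=u_0+xu_1-\tfrac c2x^2u_0,$$

where $u_0,u_1$ are chosen as follows.

In (i), one of the two pairs, say $(y_0,y_1)$, satisfies $\|y_0+\lambda_ky_1\|\ge1+c\lambda_k^2$ along a sequence $\lambda_k\downarrow0$. Take $u_0=y_0$, $u_1=y_1$ and $Q=\{0,\lambda_1,\lambda_2,\dots\}$.

In (ii), take $u_0=(y_0,z_0)$ and $u_1=(y_1,z_1)$.

In (iii), take $u_0=(y_0,z_0,y_0,z_0)$ and $u_1=(y_1,z_1,-y_1,-z_1)$.

In each case $\|u_0\|=1$ and $\|\phi(x)\|\ge1+cx^2/2$ for $x\in Q$ near $0$. So $0$ is a strict local minimum solution. Also $1\in T(Q;0)$ and $0\in T(Q;0,1)$. The directional derivative of the norm at $u_0$ in the direction $u_1$ is zero, which is (5.2). But every $\ell\in E(u_0)$ satisfies

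$$\ell(\phi^{(2)}(0,1;0))=-\tfrac c2\,\ell(u_0)=-\tfrac c2<0. \qquad\square$$

In the other direction we use the weighting device familiar from the theory of polyhedral spaces [6].

PROPOSITION 5.1. *Suppose that there are $\ell_1,\ell_2,\ldots\in Y^*$ such that $\|y\|=\max_k|\ell_k(y)|$ for every $y$, the maximum being attained. Then for each $\varepsilon>0$ the equivalent norm*

$$\|y\|_\varepsilon=\sup_k\,(1+\varepsilon/k)\,|\ell_k(y)|$$

*has property* (K).

PROOF. If $y_0\ne0$, then $\|y_0\|_\varepsilon>\|y_0\|$, while the $k$-th term is at most $(1+\varepsilon/k)\|y\|$. Hence near $y_0$ the new norm is the maximum of finitely many linear functionals. We may retain only those which attain the maximum at $y_0$. They belong to the set $E(y_0)$ of the new norm.

Suppose that (5.2) holds and that (5.3) fails for some $x_2$. Choose $\lambda_n\downarrow0$ and $h_n\to x_2$ with $\xi_n=x_0+\lambda_nx_1+\lambda_n^2h_n\in Q$. Each retained functional $\ell$ satisfies either $\ell(y_1)<0$, or $\ell(y_1)=0$ and $\ell(\phi^{(2)}(x_0,x_1;x_2))<0$. By (5.1) we get $\|\phi(\xi_n)-b\|_\varepsilon<\|y_0\|_\varepsilon$ for large $n$. So $x_0$ is not a local minimum solution. $\square$

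COROLLARY 5.1. (i) *A Banach space with an equivalent norm having property* (K) *is $c_0$-saturated. The converse is false.*

(ii) *Let $T$ be a compact metric space. Then $C(T)$ has an equivalent norm with property* (K) *if and only if $T$ is at most countable. In that case one can use a weighted maximum norm with weights arbitrarily close to 1.*

PROOF. (i) The first assertion follows from Theorem 5.1 and Proposition 2.1 (i). Leung's space is a counterexample to the converse, by Proposition 2.1 (ii).

(ii) If $T$ is at most countable, apply Proposition 5.1 to the point evaluations. If $T$ is uncountable, then $C(T)$ is isomorphic to $C[0,1]$ by Milutin's theorem. It therefore contains $\ell_2$ by the Banach–Mazur theorem (see [1]), and (i) applies. $\square$

REMARK 5.1. By [6], every separable polyhedral space satisfies the assumption of Proposition 5.1. Hence the separable spaces admitting a norm with property (K) include the isomorphically polyhedral ones, and form a proper subclass of the $c_0$-saturated ones. We do not know whether they are exactly the isomorphically polyhedral spaces.
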